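# A finite de Finetti theorem for quantum channels with optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process tomography assumes that a device applies the same channel, independently, at every use. We show that this assumption can be enforced, at a cost set by the number of parameters of the channel. Take any channel on $N$ sites with local input and output dimensions $d_{\rm in},d_{\rm out}$, allowing arbitrary memory and crosstalk, and put $D=d_{\rm in}^2d_{\rm out}^2$. Permute the sites at random and feed $N-M$ of them with copies of one randomly chosen state. We prove that the averaged channel on the other $M$ sites is within diamond distance $MD/N$ of a mixture of i.i.d. channels. For $M\le N/2$ it is also dominated, in the completely positive order, by $e^{2MD/N}$ times that mixture. To our knowledge, earlier bounds for quantum channels decay no faster than $N^{-1/2}$.

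The rate $M/N$ is optimal. The exponent $MD/N$ in the domination is optimal up to an absolute constant, whatever the auxiliary inputs, when $d_{\rm out}\ge2$, $N\ge D$ and $d_{\rm in}d_{\rm out}\le M\le N/2$. The upper bound extends to multi-time processes, and it gives $1/N$ convergence for the semidefinite hierarchy of approximate error correction. Finally, we show that the Choi-state protocol of Mele and Bittel learns the conditional action of an arbitrary device on a randomly held-out site from $O(D/\varepsilon^2)$ uses.

## 1. Introduction

This work concerns the assumption behind every guarantee for process tomography: that there is a single unknown channel to be learned. Mele and Bittel [1] showed that a channel $\Lambda$ of Kraus rank at most $k$ can be learned in diamond distance from $O(d_{\rm in}d_{\rm out}k/\varepsilon^2)$ uses, and the optimal query complexity is now known in all regimes [2,3]. These results take $N$ uses of the device to implement $\Lambda^{\otimes N}$. A real device may drift, entangle its outputs, or remember its inputs. In general its $N$ uses, which we call *sites*, form one joint channel $\mathcal N$.

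For states, finite de Finetti theorems remove the corresponding assumption. After a random permutation, any $M$ out of $N$ systems of dimension $d$ are within trace distance $O(Md^2/N)$ of a mixture of i.i.d. states [5]. The coefficient $d^2$ is the parameter count that also governs state tomography.

For channels, two obstacles appear. First, the state theorem applied to the Choi state produces maps that are only approximately trace preserving, and converting its error to diamond distance costs a factor $d_{\rm in}^M$. Second, one site may signal to another, which no mixture of product channels can do. The theorem of Berta, Borderi, Fawzi and Scholz [10] assumes that there is no signalling and converges as $N^{-1/2}$. We therefore ask:

> *How many uses of an arbitrary device are needed to make $M$ of them behave independently and identically? Does the parameter count of a channel govern this number too?*

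We show that $O(M)$ times the parameter count suffices. We call a device *symmetric* if it commutes with permutations of the sites. Permuting the inputs at random and undoing the permutation on the outputs makes any device symmetric. For a state $\omega$ on $N-M$ inputs, the *reduced channel* on the $M$ open sites is
$$\mathcal N_M^{\omega}(\xi)=\operatorname{tr}_{M+1,\dots,N}\,\mathcal N(\xi\otimes\omega).$$
We call $\omega$ the *decoy state*. We write $\Phi\le\Psi$ when $\Psi-\Phi$ is completely positive (CP).

**Theorem 1.** *Let $D=d_{\rm in}^2d_{\rm out}^2$ and $1\le M\le N/2$. There is a decoy state $\tau$, which is a mixture of i.i.d. states, such that every symmetric $N$-site device admits a probability measure $\nu$ on channels with*
$$\frac12\Big\|\mathcal N_M^\tau-\int\Lambda^{\otimes M}d\nu\Big\|_\diamond\le\frac{MD}{N},\qquad \mathcal N_M^\tau\le e^{2MD/N}\int\Lambda^{\otimes M}d\nu .$$
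*Conversely, let $d_{\rm out}\ge2$, $N\ge D$ and $M\ge d_{\rm in}d_{\rm out}$. Then there is a symmetric device for which no decoy state and no measure $\nu$ achieve a domination constant below $e^{MD/(150N)}$.*

At fixed dimension, a constant fraction of the sites can thus be made nearly i.i.d. The domination also controls rare events, since it multiplies every failure probability by at most $e^{2MD/N}$.

A device is *non-signalling* if the input at one site does not affect the joint output at the others. Its reduced channel does not depend on $\omega$, so Theorem 1 is then a statement about ordinary marginals.

| | States | Non-signalling channels [10] | Arbitrary channels (this work) |
|---|---|---|---|
| Distance to an i.i.d. mixture | $O(Md^2/N)$ [5] | $d_{\rm in}^M\,{\rm poly}(M,d_{\rm in},d_{\rm out})/\sqrt N$ | $Md_{\rm in}^2d_{\rm out}^2/N$ |

*Table 1. Upper bounds for symmetric states and devices, with $M\le N/2$. The last column uses the decoy state of Theorem 1.*

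The theorem has a definite scope. It describes the device after averaging over the permutation and the decoys. If the device signals, the $M$ open inputs must be supplied together with the decoys. If it does not, the open sites may also be used adaptively, because CP domination survives insertion into any protocol.

### 1.1 Related work

Finite de Finetti theorems begin with Diaconis and Freedman [4], who also showed that the order $M/N$ cannot be improved for classical variables. The state bound quoted above is due to Christandl, König, Mitchison and Renner [5]. Operator inequalities for states go back to Chiribella [6], and we claim no novelty for the upper bound at $d_{\rm in}=1$. For two-site marginals in trace distance, the factor $d^2$ can be lowered to $d$ [7].

For infinite sequences, Fuchs, Schack and Scudo [8] proved a representation theorem for channels, and Costa, Barrett and Shrapnel [12] proved one for general processes. Finite versions were obtained for classical boxes in [9] and for quantum channels in [10]. Ye, Bergh and Datta [11] recently proved de Finetti theorems for states and channels in general distance measures. Refs. [10,11] are the closest earlier works. We know of no previous bound of order $1/N$ for quantum channels, even for fixed $M$.

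The endpoint $M=N$ of our domination inequality, where the constant is polynomial in $N$, is the known fixed-marginal de Finetti reduction [14,15]. Our decoy state is a version of the de Finetti state of the postselection technique [13].

From [1] we take the strategy of purifying Choi operators and measuring them covariantly. The random purification channel is due to Tang, Wright and Zhandry [16], and its action on non-i.i.d. symmetric states was identified in [17]. Covariant estimation of isometries is studied in [18].

Learning a held-out system without independence was formulated for states in [19]. For drifting channels, Ref. [20] learns the time average from $\widetilde O(d^6/\varepsilon^2)$ single-copy measurements.

### 1.2 Our scheme and upper bound

A symmetric device has *local Kraus rank at most $k$* if its Choi operator is supported on Young diagrams with at most $k$ rows. This always holds with $k=d_{\rm in}d_{\rm out}$. It also holds for mixtures of i.i.d. channels of Kraus rank at most $k$. Assume $d_{\rm out}k\ge d_{\rm in}$, and put
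$$D=d_{\rm in}d_{\rm out}k,\qquad s_m=\binom{m+D-1}{m},\qquad \tau_m=\mathbb E\,\sigma^{\otimes m},$$
where $\sigma$ is the $d_{\rm in}$-dimensional marginal of a Haar-random unit vector in $\mathbb C^D$.

**Algorithm 1 (enforcing independence).**

1. Symmetrise the device with a uniformly random permutation.
2. Feed $\tau_L$ to $L=N-M$ sites, and leave the other $M$ open.
3. Discard the $L$ decoy outputs.

*Tomographic variant.* In step 2, keep a purification of $\tau_L$. In place of step 3, apply the random purification channel to the decoy outputs and their references, and perform the covariant measurement (S4). Its outcome is an isometry $W$. Announce the channel $\Lambda_W$ that $W$ dilates.

**Theorem 2 (Main theorem).** *Let $\mathcal N$ be symmetric with local Kraus rank at most $k$. There is a probability measure $\nu$ on channels of Kraus rank at most $k$ such that the following hold for all $1\le M\le N$.*

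*(a) The reduced channel satisfies*
$$\mathcal N_M^{\tau_{N-M}}\le\frac{s_N}{s_{N-M}}\int\Lambda^{\otimes M}d\nu,\qquad \frac12\Big\|\mathcal N_M^{\tau_{N-M}}-\int\Lambda^{\otimes M}d\nu\Big\|_\diamond\le\frac{MD}N .$$

*(b) Let $\mathcal T$ be the tomographic variant, viewed as a channel from the open inputs to the open outputs and the announcement. Let $\mathcal T_{\rm ideal}$ draw $\Lambda\sim\nu$, announce it, and apply $\Lambda^{\otimes M}$. Then $\frac12\|\mathcal T-\mathcal T_{\rm ideal}\|_\diamond\le\sqrt{MD/N}$.*

*Proof sketch.* Random purification moves the Choi operator into the symmetric subspace of $(\mathbb C^D)^{\otimes N}$. For states, one would now resolve the identity on that subspace into tensor powers of unit vectors. We use only vectors that come from isometries, so that every outcome is exactly a channel.

The $m$-th moment operator $G_m$ of these vectors is not a multiple of the identity. However, its inverse is $s_m\tau_m$, a multiple of a state on the inputs. Feeding the decoys into the device therefore applies exactly the required inverse. Bessel's inequality, which compares polynomials of degrees $N$ and $N-M$ in the isometry, then gives the CP inequality. ∎

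### 1.3 Applications: multi-time processes, tomography, and error correction

**Multi-time processes.** Let each site now be a process with $T$ rounds of inputs and outputs. Such a process is described by a *comb* $C$, and a strategy for probing it by a *tester* $\Theta$, with $\operatorname{tr}(C\Theta)=1$ [21]. Let $d$ be the product of all $2T$ dimensions, and define $s_m$ with $D=d^2$.

**Theorem 3.** *There is a distribution on testers, with moments $\tau_m=\mathbb E\,\Theta^{\otimes m}$, that has the following property. Let $J\ge0$ be a permutation-invariant $N$-site operator with $\operatorname{tr}(J\Theta^{\otimes N})=1$ for every tester $\Theta$. Then there is a probability measure $\nu$ on $T$-round combs such that, for all $1\le M\le N$,*
$$\operatorname{tr}_{M+1,\dots,N}\big[(\mathbb I\otimes\tau_{N-M})J\big]\le\frac{s_N}{s_{N-M}}\int C^{\otimes M}d\nu .$$

After symmetrisation, the hypothesis covers $N$ runs executed side by side or one after another, with arbitrary memory between them. Any experiment that is normalised on both sides of the inequality has outcome distributions within total variation distance $Md^2/N$.

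**Tomography without independence.** Let $N=2m$. Run the protocol of [1], with Hayashi's measurement, on $m$ sites. Feed maximally mixed states to $m-1$ further sites, and leave the last one open.

Each measurement outcome $y$ induces a CP map $\mathcal N^y$ on the open site. Put $p(y)=\operatorname{tr}\mathcal N^y(\mathbb I/d_{\rm in})$ and $\Phi_y=\mathcal N^y/p(y)$. For a non-signalling device, $\Phi_y$ is exactly the channel that the open site implements given $y$.

**Theorem 4.** *Let $\mathcal N$ be symmetric with local Kraus rank at most $k$, and let $m\ge d_{\rm in}d_{\rm out}k$. Then the estimate $\widehat\Lambda_y$ of [1] satisfies, for an absolute constant $C$,*
$$\mathbb E_{y\sim p}\|\widehat\Lambda_y-\Phi_y\|_\diamond\le C\sqrt{d_{\rm in}d_{\rm out}k/N}.$$

Hence $O(d_{\rm in}^2d_{\rm out}^2/\varepsilon^2)$ uses suffice for any device once it is symmetrised. For $d_{\rm out}\ge2$, that many are necessary even when the uses are independent [2].

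**Error correction.** The best entanglement fidelity of a code for a given noise has the form
$${\rm OPT}=\max_{\mathcal E,\mathcal D}\operatorname{tr}\big[\Omega\,J(\mathcal E)\otimes J(\mathcal D)\big],\qquad \Omega\ge0,$$
where $\mathcal E,\mathcal D$ are channels and $J$ denotes the Choi operator. The relaxation ${\rm SDP}_N$ of [10] replaces $\mathcal E\otimes\mathcal D$ by the marginal of a non-signalling channel with one $\mathcal E$-party and $N$ symmetric $\mathcal D$-parties. Ref. [10] bounds its additive error by $O(N^{-1/2})$ at fixed dimension.

**Corollary 5.** *If $\mathcal D$ has dimensions $d_{\rm in},d_{\rm out}$, then for every $\Omega\ge0$,*
$${\rm OPT}\le{\rm SDP}_N\le\Big(1+\frac{d_{\rm in}^2d_{\rm out}^2-1}{N}\Big){\rm OPT}.$$

### 1.4 Lower bounds

The order $M/N$ in diamond distance is optimal already for a device that ignores its inputs and samples bits without replacement [4]. For domination we also match the dimension dependence.

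**Theorem 6.** *Let $d_{\rm out}\ge2$ and $N\ge d_{\rm in}^2d_{\rm out}^2$. There is a symmetric device such that, for all $d_{\rm in}d_{\rm out}\le M\le N$, all decoy states $\omega$ and all probability measures $\nu$ on channels,*
$$\mathcal N_M^\omega\le R\int\Lambda^{\otimes M}d\nu\quad\Longrightarrow\quad\log R\ge\frac{M d_{\rm in}^2d_{\rm out}^2}{150N}.$$

*Proof sketch.* Among channels, the completely depolarising one has the largest Choi determinant. Our device reads the Young diagram of its input and spreads each row as evenly as possible over the output dimensions, which is a quantum form of sampling without replacement. Its marginals pass a determinant test with a higher value than any i.i.d. channel can reach. ∎

**Remark (the choice of decoy matters).** Consider a qubit device that measures all inputs and writes their majority on every output. Use maximally mixed decoys and $M\ge2$. Flipping $M-1$ open inputs from $0$ to $1$ changes the law of the remaining output by the mass that a binomial distribution puts on $M-1$ central values. This mass is $\Omega(\min\{1,M/\sqrt N\})$. A mixture of product channels shows no change, so maximally mixed decoys cannot give the rate $M/N$.

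### 1.5 Discussion and open problems

The parameter count that sets the cost of learning a channel also sets the cost of making a device behave like one, in the sense of CP domination.

Three questions remain open.

- We have not determined the optimal dimension factor in diamond distance. The state case [7] suggests that it is smaller than $D$.
- The device in Theorem 6 is allowed to signal and has unrestricted rank. We do not know the sharp exponent for non-signalling devices, or for small $k$.
- Our proof uses the ordered structure of channels and combs. It does not give mixtures that obey other linear constraints, such as unitality.

---

# Supplemental Material

## S1. Preliminaries and technical tools

### S1.1 Notation

The input, output and environment spaces $A,B,E$ have dimensions $a=d_{\rm in}$, $b=d_{\rm out}$ and $k$. We set $H=B\otimes A$ and $K=H\otimes E$, so that $\dim K=D$. The projector onto ${\rm Sym}^m(K)$ is $\Pi_m$, and its trace is $s_m$. We abbreviate $|w\rangle^{\otimes m}$ to $|w^m\rangle$. Throughout, $L=N-M$, and $\operatorname{tr}_L$ traces out the last $L$ sites. Identity factors are left implicit.

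Choi operators are unnormalised: $J(\Phi)=\sum_{ij}\Phi(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. We use three standard facts.

- $\Phi\le\Psi$ if and only if $J(\Phi)\le J(\Psi)$.
- If $\Phi$ is CP, then $\|\Phi\|_\diamond=\|\operatorname{tr}_{\rm out}J(\Phi)\|_\infty$.
- The reduced channel $\mathcal N_M^\omega$ has Choi operator $\operatorname{tr}_L[\omega^{\mathsf T}J(\mathcal N)]$.

A matrix $W:A\to B\otimes E$ corresponds to the vector $|w\rangle=\sum_iW|i\rangle\otimes|i\rangle\in K$. The map ${\rm Ad}_W=W(\cdot)W^\dagger$ has Choi operator $|w\rangle\langle w|$. The map $\Lambda_W=\operatorname{tr}_E\circ{\rm Ad}_W$ has Choi operator $J_w=\operatorname{tr}_E|w\rangle\langle w|$.

### S1.2 Random purifications

For spaces $X$ and $F$, let $\mathcal A_m(X,F)$ be the set of operators that are supported on ${\rm Sym}^m(X\otimes F)$ and commute with $U^{\otimes m}$ for every unitary $U$ on $F$.

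**Lemma S1 (cf. [16,17]).** *There is a channel $\mathcal P_m$ from $X^{\otimes m}$ to $(X\otimes F)^{\otimes m}$ with the following properties.*

*(i) $\mathcal P_m(\operatorname{tr}_FY)=Y$ for every $Y\in\mathcal A_m(X,F)$. In particular, such a $Y$ is determined by $\operatorname{tr}_FY$.*

*(ii) If $Z$ is permutation invariant and supported on diagrams with at most $\dim F$ rows, then $\mathcal P_m(Z)\in\mathcal A_m(X,F)$ and $\operatorname{tr}_F\mathcal P_m(Z)=Z$.*

*Proof.* Schur–Weyl duality gives $X^{\otimes m}=\bigoplus_\lambda Q_\lambda^X\otimes[\lambda]$ and
$${\rm Sym}^m(X\otimes F)=\bigoplus_\lambda Q_\lambda^X\otimes Q_\lambda^F\otimes\mathbb C\phi_\lambda ,$$
where $\phi_\lambda\in[\lambda]\otimes[\lambda]$ is maximally entangled. By Schur's lemma, the elements of $\mathcal A_m$ and their partial traces are
$$Y=\bigoplus_\lambda Y_\lambda\otimes\frac{\mathbb I}{\dim Q_\lambda^F}\otimes|\phi_\lambda\rangle\langle\phi_\lambda|,\qquad \operatorname{tr}_FY=\bigoplus_\lambda Y_\lambda\otimes\frac{\mathbb I}{\dim[\lambda]} .$$
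Let $\mathcal P_m$ measure $\lambda$, discard $[\lambda]$, and append the last two factors of $Y$. On diagrams with more than $\dim F$ rows it may act arbitrarily. Both claims follow. ∎

By linearity, the lemma also holds in the presence of a side system.

**Lemma S2.** *Let $K=X\otimes F$ with $\dim F\ge\dim X$, and let $\pi_X=\operatorname{tr}_F\Pi_m/s_m$. Then $\pi_X$ is invertible, and it is a real central linear combination of permutations of $X^{\otimes m}$. If $v\in K$ is a purification of $Z\ge0$, rotated by a Haar-random unitary on $F$, then*
$$\mathbb E|v^m\rangle\langle v^m|=Z^{\otimes m}\pi_X^{-1}\,\Pi_m/s_m .$$

*Proof.* Tracing out $F$ gives $\pi_X\propto\sum_g(\dim F)^{{\rm cycles}(g)}g$, where the sum is over permutations. This is real and central. Also $\pi_X=\mathbb E\,\sigma^{\otimes m}$, where $\sigma$ is the $X$-marginal of a Haar-random unit vector. Almost surely $\sigma$ has full rank, so $\pi_X$ is invertible.

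Both sides of the claimed identity lie in $\mathcal A_m(X,F)$ and have partial trace $Z^{\otimes m}$. They agree by Lemma S1(i). ∎

Take $X=A$, $F=B\otimes E$ and $Z=\mathbb I_A$. Then $\pi_A=\tau_m=\tau_m^{\mathsf T}$, and $v$ is the vector of a Haar-random isometry. Its moment operator $G_m=\int|w^m\rangle\langle w^m|\,dW$ therefore satisfies
$$\tau_mG_m=\Pi_m/s_m .\tag{S1}$$

**Lemma S3.** *Let $Y$ be supported on ${\rm Sym}^N(K)$ with $\operatorname{tr}_{BE}Y=\mathbb I$. Let $\Gamma$ commute with $U^{\otimes N}$ for every unitary $U$ on $B\otimes E$. Then $\operatorname{tr}(\Gamma Y)=\langle w^N|\Gamma|w^N\rangle$ for every isometry $W$.*

*Proof.* The Haar twirls over $U$ of $Y$ and of $|w^N\rangle\langle w^N|$ both lie in $\mathcal A_N(A,B\otimes E)$ and have partial trace $\mathbb I$. By Lemma S1(i) they coincide. Twirling does not change the expectation of $\Gamma$. ∎

## S2. A de Finetti theorem for quantum channels

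### S2.1 The basic inequality

**Proposition S4.** *Let $\mu$ be a compactly supported probability measure on $K$. Suppose that its moments $G_m=\int|w^m\rangle\langle w^m|d\mu$ satisfy (S1) for some positive definite, permutation-invariant operators $\tau_m$ on $H^{\otimes m}$. With inverses taken on the symmetric subspace, put*
$$F_w=s_N^{-1}\,G_N^{-1}|w^N\rangle\langle w^N|G_N^{-1}.$$
*Then $\int F_w\,d\mu=\tau_N\Pi_N$, and the map*
$$Y\mapsto\frac{s_N}{s_L}\int\operatorname{tr}(F_wY)\,|w^M\rangle\langle w^M|\,d\mu-\operatorname{tr}_L[\tau_LY]$$
*is completely positive on operators supported on ${\rm Sym}^N(K)$.*

*Proof.* By (S1), $G_m^{-1}=s_m\tau_m$ on ${\rm Sym}^m(K)$. This gives the first claim.

Define $S:{\rm Sym}^N(K)\to K^{\otimes M}\otimes L^2(\mu)$ and $\iota:{\rm Sym}^L(K)\to L^2(\mu)$ by
$$(S\psi)(w)=|w^M\rangle\,\langle w^N|G_N^{-1}|\psi\rangle,\qquad(\iota\varphi)(w)=\langle w^L|G_L^{-1/2}|\varphi\rangle .$$
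The map $\iota$ is an isometry by the definition of $G_L$, so $P=\iota\iota^\dagger$ is a projector. Since $|w^M\rangle\otimes|w^L\rangle=|w^N\rangle$,
$$(\mathbb I\otimes\iota^\dagger)S\psi=(\mathbb I\otimes G_L^{-1/2})\int|w^N\rangle\langle w^N|G_N^{-1}\psi\,d\mu=(\mathbb I\otimes G_L^{-1/2})\psi .\tag{S2}$$
Consequently,
$$\operatorname{tr}_{L^2(\mu)}[SYS^\dagger]=s_N\int\operatorname{tr}(F_wY)|w^M\rangle\langle w^M|d\mu,\qquad\operatorname{tr}_{L^2(\mu)}[PSYS^\dagger]=s_L\operatorname{tr}_L[\tau_LY].$$
The difference is $\operatorname{tr}_{L^2(\mu)}[(\mathbb I-P)SYS^\dagger(\mathbb I-P)]$, which is completely positive in $Y$. ∎

Now let $X\ge0$ act on $H'\otimes H^{\otimes N}$, where $H'$ is any side system. Assume that $X$ is invariant under permutations of the sites and supported on diagrams with at most $k$ rows. Put
$$\rho_w=\operatorname{tr}_{\rm sites}[\mathcal P_N^*(F_w)X]\ge0,$$
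where $\mathcal P_N$ purifies into $E$. Apply Proposition S4 to $\mathcal P_N(X)$ and trace out $E$. By Lemma S1(ii),
$$\operatorname{tr}_L[\tau_LX]\le\frac{s_N}{s_L}\int\rho_w\otimes J_w^{\otimes M}d\mu,\qquad\int\rho_w\,d\mu=\operatorname{tr}_{\rm sites}[\tau_NX].\tag{S3}$$

### S2.2 Main theorem

*Proof of Theorem 2(a).* Use (S3) with $X=J(\mathcal N)$, no side system, and the Haar measure on isometries. Trace preservation gives $\int\rho_w\,dW=\operatorname{tr}\tau_N=1$. Let $\nu$ be the law of $\Lambda_W$ under the density $\rho_w$. Then (S3) is the claimed domination.

Put $R=s_N/s_L$. The domination says that the mixture equals $R^{-1}\mathcal N_M^{\tau_L}+(1-R^{-1})\mathcal N'$ for some channel $\mathcal N'$. Half the diamond norm of the difference is thus at most $1-R^{-1}$. Finally,
$$R^{-1}=\prod_{i=1}^{D-1}\Big(1-\frac M{N+i}\Big)\ge\Big(1-\frac MN\Big)^D\ge1-\frac{MD}N .$$
For $M\le N/2$ this also gives $R\le e^{2MD/N}$, which proves the upper bounds in Theorem 1. ∎

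*Proof of Theorem 2(b).* The measurement in the tomographic variant is the POVM
$$G_L^{-1/2}|w^L\rangle\langle w^L|G_L^{-1/2}\,dW\tag{S4}$$
on ${\rm Sym}^L(K)$. It amounts to applying $\iota$ and reading off $W$.

Write $\widetilde J=\mathcal P_N(J(\mathcal N))=\sum_\alpha|\psi_\alpha\rangle\langle\psi_\alpha|$. The canonically purified decoys produce the Choi operator $\tau_L^{1/2}J(\mathcal N)\tau_L^{1/2}$. By Lemma S1(i), applying $\mathcal P_L$ to the decoy sites turns it into $\tau_L^{1/2}\widetilde J\tau_L^{1/2}$, with the environments of the open sites traced out.

On the symmetric subspace, $\tau_L^{1/2}=s_L^{-1/2}G_L^{-1/2}$. By (S2), the channels $\mathcal T$ and $\mathcal T_{\rm ideal}$ therefore arise from isometries $V_1$ and $V_0$ on $A^{\otimes M}$ whose Choi vectors are, respectively,
$$s_L^{-1/2}\sum_\alpha PS\psi_\alpha\otimes|\alpha\rangle\qquad\text{and}\qquad s_N^{-1/2}\sum_\alpha S\psi_\alpha\otimes|\alpha\rangle .$$
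In both cases one reads off $W$ and discards $E^{\otimes M}$ and $\alpha$.

Thus $V_1=\sqrt R\,PV_0$, and so $V_0^\dagger V_1=R^{-1/2}V_1^\dagger V_1=R^{-1/2}\mathbb I$. On every pure input, with any reference system, the two outputs have overlap $R^{-1/2}$. Their trace distance is $\sqrt{1-R^{-1}}\le\sqrt{MD/N}$. ∎

### S2.3 Applications

#### Multi-time processes

Order the spaces as $A_1,B_1,\dots,A_T,B_T$, and let $K_j$ be the tensor product of the first $j$ of them. Set $H=K_{2T}$, $\dim E=d$ and $K=H\otimes E$.

Following [21], a comb $C=C^{(T)}$ and a tester $\Theta=\Theta^{(T)}\otimes\mathbb I_{B_T}$ are positive operators satisfying
$$\operatorname{tr}_{B_t}C^{(t)}=C^{(t-1)}\otimes\mathbb I_{A_t},\qquad\operatorname{tr}_{A_t}\Theta^{(t)}=\Theta^{(t-1)}\otimes\mathbb I_{B_{t-1}} .$$
Here $C^{(0)}=\Theta^{(0)}=1$ and $B_0=\mathbb C$.

*Proof of Theorem 3.* Fix $m$, and let $\pi_j$ be the marginal of $\Pi_m/s_m$ on $K_j^{\otimes m}$, with $\pi_0=1$. By Lemma S2, $\pi_j$ is invertible. For $i<j$, the operator $\pi_i$ commutes with permutations of $K_j^{\otimes m}$, and hence with $\pi_j$.

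Given $Z\ge0$ on $K_j$, let ${\rm Ext}_j(Z)$ be the $K_{j+1}$-marginal of a Haar-random purification of $Z$ in $K$. It extends $Z$, and Lemma S2 gives
$$\mathbb E\,{\rm Ext}_j(Z)^{\otimes m}=Z^{\otimes m}\pi_j^{-1}\pi_{j+1}.$$
Using fresh randomness at each step, define a random tester and a random comb by
$$\Theta^{(t)}={\rm Ext}_{2t-2}\big(\Theta^{(t-1)}\otimes\mathbb I_{B_{t-1}}\big),\qquad C^{(t)}={\rm Ext}_{2t-1}\big(C^{(t-1)}\otimes\mathbb I_{A_t}\big).$$
Let $w\sim\mu$ be the purification drawn in the last step for the comb, so that $J_w=C$. Neither distribution depends on $m$. By induction on $t$,
$$\tau_m=\prod_{t=1}^T\pi_{2t-2}^{-1}\pi_{2t-1},\qquad G_m=\Big(\prod_{t=1}^{T-1}\pi_{2t-1}^{-1}\pi_{2t}\Big)\pi_{2T-1}^{-1}\,\frac{\Pi_m}{s_m}.$$
In the product $\tau_mG_m$ every $\pi_j$ cancels, so (S1) holds. Now apply (S3) with $X=J$. The weights $\rho_w$ integrate to $\operatorname{tr}(\tau_NJ)=\mathbb E\operatorname{tr}(\Theta^{\otimes N}J)=1$. ∎

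The total variation bound stated after Theorem 3 follows because two probability distributions with $p\le Rq$ are within distance $1-R^{-1}$.

#### Tomography without independence

The protocol of [1] prepares $m$ Choi pairs, applies $\mathcal P_m$, and measures $H_y=s_m|y^m\rangle\langle y^m|$, where $y$ ranges over unit vectors of $K$. Let $Y$ be the matrix of $\sqrt a\,y$. The estimate $\widehat\Lambda_y$ is a channel closest to $\Lambda_Y$ in diamond norm. We may assume $D\ge2$.

*Proof of Theorem 4.*

**Step 1: independent uses of an isometry $W$.** This step is the argument of [1], taken in expectation. Up to a phase,
$$Y=\sqrt{1-t^2}\,W+t\sqrt a\,\Psi .$$
Here $\Psi$ is uniform on the Hilbert–Schmidt unit sphere orthogonal to $W$, it is independent of $t$, and $\mathbb E t^2=(D-1)/(m+D)$.

Let $g$ be the projection onto $W^\perp$ of a standard complex Gaussian $bk\times a$ matrix $G$. Jensen's inequality and $a\le bk$ give
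$$(D-1)\,\mathbb E\|\Psi\|_\infty^2=\mathbb E\|g\|_\infty^2\le\mathbb E\|G\|_\infty^2=O(bk).$$
Hence $\mathbb E\|Y-W\|_\infty^2=O(D/m)$. Since $m\ge D$,
$$\delta:=\mathbb E\|{\rm Ad}_Y-{\rm Ad}_W\|_\diamond=O(\sqrt{D/m}).$$

**Step 2: a second, virtual run.** Return to the given device, and let $\rho=\mathcal P_N(J(\mathcal N))/a^N$. Let $\rho^y$ be the unnormalised state of the last $m$ sites after outcome $y$ on the first $m$. Its trace is $p(y)$.

Let $\widetilde{\mathcal N}^y$ be the map whose Choi operator is $a$ times the one-site marginal of $\rho^y$. By Lemma S1(i), $\mathcal N^y=\operatorname{tr}_E\circ\widetilde{\mathcal N}^y$.

Put $p(y,y')=\operatorname{tr}(H_{y'}\rho^y)$. Consider the functions
$$e(y,y')=\|{\rm Ad}_Y-{\rm Ad}_{Y'}\|_\diamond,\qquad\eta(y)=\min_{W^\dagger W=\mathbb I}\|{\rm Ad}_Y-{\rm Ad}_W\|_\diamond .$$
Both are invariant under a common unitary on $B\otimes E$. By Lemma S3, their expectations under $p$ are those for independent uses of an isometry. Therefore $\mathbb E e\le2\delta$ and $\mathbb E\eta\le\delta$. Note also that $\|Y^\dagger Y-\mathbb I\|_\infty\le\eta(y)$ and $\|\widehat\Lambda_y-\Lambda_Y\|_\diamond\le\eta(y)$.

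**Step 3: comparison with the open site.** Apply Proposition S4 to $\rho^y$ with one open site, the uniform measure on the unit sphere, and $\tau_m=\mathbb I$. With $r=s_m/s_{m-1}\le1+D/m$, it shows that
$$\mathcal D^y=r\int p(y,y')\,{\rm Ad}_{Y'}\,dy'-\widetilde{\mathcal N}^y$$
is CP. Let $Q_y=\operatorname{tr}_{BE}J(\widetilde{\mathcal N}^y)$ and $q=\int\|Q_y-p(y)\mathbb I\|_\infty dy$. The formula for the diamond norm of a CP map gives
$$\int\|\mathcal D^y\|_\diamond dy\le r\delta+(r-1)+q .$$
Moreover,
$$p(y){\rm Ad}_Y-\widetilde{\mathcal N}^y=\int p(y,y')\big[{\rm Ad}_Y-{\rm Ad}_{Y'}-(r-1){\rm Ad}_{Y'}\big]dy'+\mathcal D^y .$$
Integrate the norms over $y$, trace out $E$, and pass from $\Lambda_Y$ to $\widehat\Lambda_y$. This yields
$$\mathbb E\|\widehat\Lambda_y-\Phi_y\|_\diamond\le O(\delta+D/m)+q .$$

**Step 4: bounding $q$.** For a unit vector $u\in A$, let $O_u$ be the average of $a|u\rangle\langle u|-\mathbb I$ over the last $m$ input registers. Then
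$$\langle u|Q_y-p(y)\mathbb I|u\rangle=\operatorname{tr}(O_u\rho^y).$$
Trace preservation makes these registers maximally mixed under $\int\rho^ydy$. There, $O_u$ is an average of $m$ independent centred variables, each with absolute value and variance at most $a$. Since $m\ge D\ge a^2$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\langle e^{\pm\sqrt m\,O_u}\rangle\le e^a$.

Take a $1/4$-net of the unit sphere with at most $81^a$ points. The norm of a Hermitian operator is at most twice the largest absolute value of its quadratic form on the net. Jensen's inequality, applied within each $\rho^y$ and then over $y$, gives
$$q\le\frac2{\sqrt m}\log(2\cdot81^ae^a)\le\frac{14a}{\sqrt m}\le14\sqrt{D/m}.$$
Together with Steps 1 and 3, this proves the theorem. ∎

#### The semidefinite hierarchy

*Proof of Corollary 5.* The channel $\mathcal E\otimes\mathcal D^{\otimes N}$ is feasible, which gives the first inequality.

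Let $X$ be a feasible Choi operator, where $H'=B'\otimes A'$ belongs to the $\mathcal E$-party. By non-signalling, its two-party marginal equals $\operatorname{tr}_L[\tau_LX]$ with $M=1$. Also $\operatorname{tr}_{B'}X=\mathbb I_{A'}\otimes J$, where $J$ is the Choi operator of an $N$-site channel.

In (S3) we therefore have $\operatorname{tr}_{B'}\rho_w=p_w\mathbb I_{A'}$ for a probability density $p_w$. Wherever $p_w>0$, the operator $\rho_w/p_w$ is the Choi operator of a channel. Pairing (S3) with $\Omega\ge0$ bounds the objective by $(s_N/s_{N-1})\,{\rm OPT}$, and $s_N/s_{N-1}=1+(D-1)/N$. ∎

## S3. Lower bound for channel de Finetti theorems

We use two standard facts about Young diagrams [22].

- If $\lambda$ has $m$ boxes and at most $r$ rows, and $\ell_i=\lambda_i+r-i$, then
$$f^\lambda:=\dim[\lambda]=\frac{m!\prod_{i<j}(\ell_i-\ell_j)}{\prod_i\ell_i!}.\tag{S5}$$
- A Littlewood–Richardson product contains the diagram obtained by adding the factors row by row. By transposition, it also contains the diagram obtained by sorting all their rows together.

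### S3.1 The device

Let $\lambda$ have at most $a$ rows. For $0\le y<b$, let $\lambda^{(y)}$ have rows $\lfloor(\lambda_i+y)/b\rfloor$, so that $\sum_y\lambda^{(y)}=\lambda$. Let $\kappa(\lambda)$ consist of all these $ab$ rows, sorted.

Let $m_\lambda$ be the multiplicity of $Q_\lambda^A$ in the restriction of $Q^H_{\kappa(\lambda)}$ to the unitaries $\mathbb I_B\otimes U$. By the second fact, the restriction to ${\rm U}(a)^b$ contains $\bigotimes_yQ^A_{\lambda^{(y)}}$, and this in turn contains $Q_\lambda^A$. Hence $m_\lambda\ge1$.

Let $P_\lambda^A$ and $P_\kappa^H$ be the isotypic projectors on tensor powers of $A$ and $H$. They commute, and their product for $\kappa=\kappa(\lambda)$ has trace $f^{\kappa(\lambda)}m_\lambda\dim Q_\lambda^A$. Its partial trace over $B$ is supported on $P_\lambda^A$ and commutes with permutations and with collective unitaries. By Schur's lemma,
$$\operatorname{tr}_B\big[P_\lambda^AP_{\kappa(\lambda)}^H\big]=P_\lambda^A/c_\lambda,\qquad c_\lambda=\frac{f^\lambda}{f^{\kappa(\lambda)}m_\lambda}.\tag{S6}$$
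It follows that
$$J=\sum_{\lambda\vdash N}c_\lambda P_\lambda^AP_{\kappa(\lambda)}^H$$
is the Choi operator of a symmetric device.

### S3.2 The determinant test

*Proof of Theorem 6.* Let $j=\lfloor M/(ab)\rfloor$, so that $abj\ge M/2$. Feeding fixed states to the surplus open sites preserves the domination. It therefore suffices to take $M=abj$ and prove $\log R\ge Ma^2b^2/(75N)$.

Let $|\Delta\rangle$ be the $j$-th tensor power of the antisymmetric unit vector in $H^{\otimes ab}$. Every channel has $\operatorname{tr}J(\Lambda)=a$, so the arithmetic–geometric mean inequality gives
$$b^M\langle\Delta|J(\Lambda)^{\otimes M}|\Delta\rangle=\det\big(bJ(\Lambda)\big)^j\le1 .$$
Hence $R\ge b^M\langle\Delta|J(\mathcal N_M^\omega)|\Delta\rangle$.

The vector $\Delta$ transforms by $\det^j$ under ${\rm U}(H)$, and by $\det^{bj}$ under ${\rm U}(A)$. Tensoring with it adds $j$ to every row of the $H$-diagram and $bj$ to every row of the $A$-diagram.

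For $\mu\vdash L$ with at most $a$ rows, write $\lambda=\mu+(bj,\dots,bj)$. Then $\kappa(\lambda)=\kappa(\mu)+(j,\dots,j)$ and $m_\lambda=m_\mu$. By (S6),
$$b^M\operatorname{tr}_B\langle\Delta|J|\Delta\rangle=\sum_{\mu\vdash L}z_\mu P_\mu^A,\qquad z_\mu=b^M\,\frac{c_\lambda}{c_\mu}.$$
Pairing with $\omega^{\mathsf T}$ shows that $R\ge\min_\mu z_\mu$ for every decoy state.

Write $\kappa=\kappa(\lambda)$. The Vandermonde factors in (S5) do not change under these shifts. Therefore
$$z_\mu=\prod_{s=0}^{j-1}\prod_{i=1}^a\prod_{t=0}^{b-1}\frac{b(\kappa_{ib-t}+q-s)}{\lambda_i+a-i-bs-(b-1)+t},\qquad q=b(a-i)+t .$$
For each $s$, the index $q$ takes every value in $\{0,\dots,ab-1\}$ once.

Each denominator lies between $1$ and $\lambda_i+a-i$. At least $ib$ rows of $\kappa$ have length at least $\lfloor\lambda_i/b\rfloor$, so $b\kappa_{ib-t}\ge\lambda_i-(b-1)$. Each numerator thus exceeds its denominator by at least
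$$bq-(a-i)-t\ge(b-1)q\ge0 .$$
In particular, every factor is at least one.

Keep only the factors with $q\le ab/2$. For these $i\ge a/2$, so $\lambda_i\le2N/a$, and the denominator is at most $3N/a$. Such a factor is at least $1+x_q$, where
$$x_q=\frac{a(b-1)q}{3N}\le\frac16 .$$
We have $\log(1+x_q)\ge6x_q/7$ and $b-1\ge b/2$. Also $\sum_{q\le ab/2}q\ge(a^2b^2-1)/8\ge3a^2b^2/32$. Altogether,
$$\log z_\mu\ge j\cdot\frac67\cdot\frac{ab}{6N}\cdot\frac{3a^2b^2}{32}\ge\frac{Ma^2b^2}{75N}.$$
This proves Theorem 6, and with it the converse in Theorem 1. ∎
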